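\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Circ}{\mathrm{Circ}}

\begin{document}

\title{Sparsifying Transform Learning on Images with Edges: Exact Optimal Value, Global Optimality, and a Condition Number Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparsifying transforms are often learned from the image that they are meant to represent. The learning problem is non-convex, and its existing guarantees are local or assume that an exact sparse model is planted in the data. We solve the problem asymptotically when the data are the shifts of a high-pass filtered, piecewise smooth image with generic curved edges. The optimal value converges to an explicit integral determined by the contrasts and curvatures of the edges. Overcomplete transforms do not improve it. The standard alternating algorithm, started from any fixed convolutional code, comes arbitrarily close to the global optimum in a number of iterations independent of the image size. We also find a sharp threshold $\kappa^*$ for the condition number. For unfiltered images of convex objects, every transform conditioned below $\kappa^*$ has squared error at least of order $s^{-2}$ at sparsity $s$. Above $\kappa^*$, a square transform has error decaying faster than every power of $s$. Every value of $\kappa^*$ in $[1,\infty]$ occurs.
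\end{abstract}

\section{Introduction}\label{intro}

A matrix $W$ is a sparsifying transform for a signal $y$ if $Wy$ is close to a sparse vector. The model is attractive because the best sparse code is found by thresholding. Ravishankar and Bresler \cite{rb13,rb15} proposed to learn $W$ from the columns of a matrix $Y\in\R^{n\times N}$ by solving
\[
(\mathrm{P0})\quad \min_{W,X}\ \|WY-X\|_F^2+\lambda v(W)\quad\text{s.t.}\quad \|X_i\|_0\le s\ \ \forall\, i,
\]
where $X_i$ is the $i$th column of $X$ and $v(W)=\frac12(\|W\|_F^2-\log\det(W^TW)-n)$ controls the condition number.\footnote{The weight of $\|W\|_F^2$ is a free parameter in \cite{rb15}. Rescaling $W$, $X$ and $\lambda$ reduces it to $1/2$.} In \cite{rb15}, they solved both steps of an alternating algorithm in closed form and proved convergence to the set of local minimizers. They also made two observations on images that this theory does not explain. First, different initializations produce different transforms with almost the same objective, which led them to conjecture global optimality in some scenarios. Second, moderately conditioned transforms represent images better than orthonormal ones.

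Later recovery guarantees assume that the data are sparse in an unknown orthonormal basis, possibly after whitening. In that setting, alternating minimization converges locally \cite{rmn,liang}, and other methods succeed globally \cite{sqw}. Algorithms are also available for explicit condition number constraints \cite{pri,pistol} and for filter banks \cite{pb}. These works do not determine the optimum when the data fit no error-free model.

Approximation theory has a standard model for images, namely functions that are smooth away from edge curves. Curvelets attain squared error $s^{-2}$ on it, up to logarithms \cite{cd}. This rate is optimal over the whole class of $C^2$ edges \cite{donoho}, and $\alpha$-curvelets cannot exceed it for smoother curved edges \cite{schaefer}. Neither lower bound applies to a transform fitted to one image.

We study learning from all shifts of one such image, with any number of color channels. Our contributions are as follows.
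\begin{itemize}
\item We compute the limiting \emph{optimal value} of (P0), and of its version with a condition number constraint. It is the same for convolutional, square and overcomplete transforms.
\item We prove that the algorithm of \cite{rb15} is asymptotically \emph{globally optimal} from every fixed convolutional initial code. This establishes a form of the above conjecture with no planted solution.
\item We identify a \emph{critical condition number}. Every increase in the allowed condition number strictly helps until it is reached. For convex objects, the error changes there from polynomial to superpolynomial decay.
\end{itemize}

The results come from one mechanism. Edge points with parallel tangents interfere, and create curved fringes in the Fourier magnitude of the image. The spectrum of a sparse code cannot follow such fringes. An arbitrary transform must therefore either flatten them, at a cost in conditioning, or leave them in the residual. Convexity turns this trade-off into a scalar problem at each frequency. The Fourier asymptotics that we use are classical \cite{herz,stein}, and the bound for sparse codes is a coherence estimate in the spirit of \cite{ds,eb}. In the orthonormal case, the optimal transform turns out to be the phase-only filter of optics \cite{hg}.

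Our results are asymptotic and concern transforms of the whole image. Transforms of non-overlapping patches are block diagonal, so the lower bounds cover them, but we do not claim that they attain these bounds.

Section \ref{form} describes the problems and the image model. Section \ref{algo} expresses the algorithm in the Fourier domain. Section \ref{main} states the main results, whose proofs are in the Appendices. Section \ref{ex} gives examples, and Section \ref{conc} concludes.

\section{Learning Formulations and Image Model}\label{form}

\subsection{Learning Problems}

We allow $W\in\R^{m\times n}$ for any $m\ge n$. Besides (P0), we consider
\[
(\mathrm{P}\kappa)\quad \min_{W,X}\ \|WY-X\|_F^2\quad\text{s.t.}\quad 1\le\sigma_j(W)\le\kappa\ \ \forall\, j,\quad \|X_i\|_0\le s\ \ \forall\, i,
\]
where $\sigma_j(W)$ are the singular values. For a feasible square $W$, the recovery error $\|Y-W^{-1}X\|_F^2$ lies between $\kappa^{-2}$ and $1$ times this objective. Both problems minimize
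\[
J(W,X)=\|WY-X\|_F^2+\sum_{j=1}^n g(\sigma_j(W))
\]
over sparse $X$. For (P0), $g(w)=\lambda\big((w^2-1)/2-\log w\big)$. For (P$\kappa$), $g$ is zero on $[1,\kappa]$ and $+\infty$ elsewhere. In both cases, $g\ge0$ and $g(1)=0$.

\subsection{Images with Edges}

An image with $d$ channels is a function $f:\R^2/\Z^2\to\R^d$. Its edge set $\Gamma$ is a nonempty finite union of disjoint, smooth, simple closed curves in $(0,1)^2$. The function $f$ is smooth up to the boundary on each component of the complement of $\Gamma$. Here, smooth means $C^\infty$. The \emph{contrast} $c(x)\in\R^d$ is the jump of $f$ at $x\in\Gamma$ along a unit normal $\nu(x)$.

A unit vector $\theta$ is \emph{regular} if the curvature is nonzero at every point where $\theta$ is normal to $\Gamma$. By Sard's theorem, the regular directions form an open set of full measure. For regular $\theta$, there are finitely many such points $x_1(\theta),\dots,x_K(\theta)$, and they vary smoothly with $\theta$. Their signed radii of curvature are $\rho_k=-1/(\theta\cdot\gamma'')$, where $\gamma$ is an arclength parametrization and $\gamma''$ is evaluated at $x_k$. We assume throughout:
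\begin{itemize}
\item[E1.] The contrast never vanishes, and the curvature vanishes at most on a set of zero length.
\item[E2.] For almost every $\theta$, the numbers $\rho_k(\theta)-\rho_1(\theta)$, $2\le k\le K$, are linearly independent over $\mathbb{Q}$.
\end{itemize}
Condition E2 is automatic for one convex object, whose two radii have opposite signs. If the curvature has finitely many zeros, E2 holds after an arbitrarily small perturbation.\footnote{Cut $\Gamma$ into arcs whose normal turns monotonically through less than $\pi$. Add $t_lb_l$ to the support function of arc $l$, where $b_l$ is smooth, flat at the ends, and $b_l+b_l''\ne0$ almost everywhere. This changes its radius by $\pm t_l(b_l+b_l'')$. By Fubini's theorem, E2 holds for almost all small $(t_l)$.}

For $\zeta=(\zeta_2,\dots,\zeta_K)$ on the torus $|\zeta_k|=1$, and $\zeta_1=1$, define
\begin{equation}\label{F}
F_\theta(\zeta)=\sum_{k=1}^K\zeta_kA_k(\theta),\qquad A_k=\frac{|\rho_k|^{1/2}}{2\pi}\,c(x_k).
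\end{equation}
The \emph{critical condition number} of the image is
\begin{equation}\label{kstar}
\kappa^*=\sup_{\theta\ \mathrm{regular}}\ \frac{\max_\zeta\|F_\theta(\zeta)\|}{\min_\zeta\|F_\theta(\zeta)\|}\in[1,\infty].
\end{equation}

\subsection{Training Data}

Let $q$ be a power of two, $N=q^2$ and $n=dN$. We regard $x\in\R^n$ as a $q\times q$ periodic array of vectors in $\R^d$. Its discrete Fourier transform is $\hat x(\xi)=\sum_tx(t)e^{-2\pi i\xi\cdot t/q}$, for $\xi\in\Lambda=\Z^2\cap(-q/2,q/2]^2$. The columns of $\Circ(x)\in\R^{n\times N}$ are the cyclic shifts of $x$. The vectors $v_\xi(t)=q^{-1}e^{2\pi i\xi\cdot t/q}$ form an orthonormal basis of $\mathbb{C}^N$, and $\Circ(x)v_\xi=\hat x(\xi)\otimes v_\xi$.

The training matrix is $Y=\Circ(y)$, and we write $a(\xi)=\|\hat y(\xi)\|$. Let $\hat f(\xi)$ be the Fourier coefficients of $f$, and let $Q=(-1/2,1/2)^2$. We use two kinds of data.
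\begin{itemize}
\item \emph{Unfiltered data:} $\hat y(\xi)=q\chi(\xi/q)\hat f(\xi)$. The anti-aliasing window $\chi$ is smooth, real, even, supported in $[-1/3,1/3]^2$, and equal to $1$ near the origin.
\item \emph{High-pass data:} $\hat y(\xi)=q^{3/2}h(\xi/q)\hat f(\xi)$. The filter $h$ is smooth, real, even and supported in $Q$. It vanishes at the origin, but not identically on any ray. This models the usual removal of local means.
\end{itemize}
The powers of $q$ keep $\|y\|_2$ of order one. For high-pass data, the limiting law of $a(\xi)$ near $\xi/q=\eta$ will be that of
\begin{equation}\label{aeta}
a_\eta=\alpha(\eta,\zeta):=|h(\eta)|\,|\eta|^{-3/2}\,\|F_{\eta/|\eta|}(\zeta)\|,
\end{equation}
with $\zeta$ uniform on the torus. Constants below may depend on $f$, the filters, $\lambda$ and $\kappa$, but never on $q$, $s$ or $m$.

\section{Transform Learning Algorithm}\label{algo}

The scalar problem that governs the optimum is
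\begin{equation}\label{Phi}
\Phi(a,r)=\min_{w>0}\ (aw-r)^2+g(w),\qquad a,r\ge0.
\end{equation}
For (P$\kappa$), $\Phi(a,r)=\mathrm{dist}(r,[a,\kappa a])^2$. For (P0), the minimizer is the scalar case of the closed-form update in \cite{rb15},
\begin{equation}\label{w}
w(a,r)=\frac{ar+\sqrt{a^2r^2+\lambda(2a^2+\lambda)}}{2a^2+\lambda}.
\end{equation}
It satisfies
\begin{equation}\label{wb}
w\le1+\frac{r}{\sqrt{2\lambda}},\qquad aw\le\frac{2a^2}{2a^2+\lambda}\,r+\sqrt{\lambda/2}.
\end{equation}
For (P0), $\partial_a\Phi=2w(aw-r)$ and $\partial_r\Phi=2(r-aw)$. Hence, for both problems and for $a,a'$ in a bounded set,
\begin{equation}\label{lip}
|\Phi(a,r)-\Phi(a',r)|\le C|a-a'|(1+r^2).
\end{equation}
We call a square transform a \emph{convolution} if it commutes with shifts.

\begin{prop}\label{scalar}
The function $t\mapsto\Phi(a,\sqrt t)$ is convex. For $Y=\Circ(y)$ and arbitrary $W$ and $X$,
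\begin{equation}\label{red}
J(W,X)\ge\sum_{\xi\in\Lambda}\Phi\big(a(\xi),\|Xv_\xi\|\big).
\end{equation}
If $X=\Circ(x)$, then a real convolution $W$ attains equality.
\end{prop}

\begin{IEEEproof}
With $t'=w^2$, the expression $a^2t'+t-2a\sqrt{tt'}+g(\sqrt{t'})$ is jointly convex in $(t,t')$. Minimizing over $t'$ preserves convexity.

Write $\hat y(\xi)=a(\xi)u(\xi)$ with $\|u(\xi)\|=1$. The vectors $u_\xi=u(\xi)\otimes v_\xi$ are orthonormal, and
\begin{equation}\label{one}
\|(WY-X)v_\xi\|^2\ge\big(a(\xi)\|Wu_\xi\|-\|Xv_\xi\|\big)^2.
\end{equation}
Moreover, $\sum_jg(\sigma_j(W))\ge\sum_\xi g(\|Wu_\xi\|)$. This is clear for (P$\kappa$). For (P0), complete the $u_\xi$ to an orthonormal basis, apply Hadamard's inequality to $W^TW$ in that basis, and use $g\ge0$. Summing \eqref{one} now gives \eqref{red}.

For $X=\Circ(x)$, write $\hat x(\xi)=r(\xi)e(\xi)$ with $\|e(\xi)\|=1$. Give $W$ the $d\times d$ frequency response $U(I+(w-1)uu^H)$, where $U$ is unitary, $Uu=e$, and $w$ attains \eqref{Phi}. All the inequalities are then equalities. Making conjugate choices at $\xi$ and $-\xi$, and real choices when $\xi\equiv-\xi$, makes $W$ real.
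\end{IEEEproof}

Algorithm A1 of \cite{rb15} alternates between exact minimization of (P0) over $W$ and the step $X_i=H_s(WY_i)$, where $H_s$ keeps $s$ entries of largest magnitude. Neither step need have a unique solution. We resolve ties compatibly with shifts: given $X^k=\Circ(x^k)$, we take $W^{k+1}$ from Proposition \ref{scalar}, and set $x^{k+1}=H_s(W^{k+1}y)$. For fixed $d$, an iteration then costs $O(n\log n)$ operations.

\section{Main Results}\label{main}

\subsection{The Optimal Value}

\begin{thm}\label{value}
Consider (P0) with fixed $\lambda>0$, or (P$\kappa$) with fixed $\kappa\ge1$, for high-pass data. Let $q\to\infty$ and $s\to\infty$ with $s=o(q^{1/2})$. For (P0), if the curvature of $\Gamma$ vanishes somewhere, assume $s=o(q^{1/4})$. Then
\begin{equation}\label{V}
\frac1N\inf_{W,X}J(W,X)\ \longrightarrow\ V:=\int_Q\ \inf_{r\ge0}\ \E\,\Phi(a_\eta,r)\,d\eta .
\end{equation}
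The limit is the same whether $W$ ranges over convolutions, square matrices, or matrices with any number $m\ge n$ of rows. It is also unchanged if $X$ is only required to have at most $sN$ nonzero entries in total.
\end{thm}

The infimum in \eqref{V} stands outside the expectation because the code cannot follow the fringes. A fixed $\lambda$ corresponds to $\lambda/\|Y\|_F^2$ of order $1/n$, which is the regime where both terms of (P0) matter. Write $V_\kappa$ for the value of (P$\kappa$).

\begin{cor}\label{mono}
The value $V_\kappa$ is positive and strictly decreasing for $1\le\kappa<\kappa^*$, and is zero for $\kappa\ge\kappa^*$.
\end{cor}

\begin{IEEEproof}
The integrand is the minimum over $r$ of $\E(a_\eta-r)_+^2+\E(r-\kappa a_\eta)_+^2$. It vanishes exactly when $\max a_\eta\le\kappa\min a_\eta$. This fails on a set of positive measure exactly when $\kappa<\kappa^*$. Where it fails, the minimizer satisfies $\E(r-\kappa a_\eta)_+=\E(a_\eta-r)_+>0$. There $a_\eta>0$ almost surely, so increasing $\kappa$ strictly reduces the second term.
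\end{IEEEproof}

The value \eqref{V} is not an artifact of using only $N\le n$ training signals. It is also the optimum with unlimited data consisting of random scenes made from copies of the image.

\begin{cor}\label{scenes}
Assume the hypotheses of Theorem \ref{value}, with nowhere vanishing curvature in the case of (P0). Let $b\in\R^N$ have independent entries, equal to $\pm1$ with probability $\delta/2$ each and zero otherwise, where $\delta>0$ and $s\delta\to0$. Minimize
\[
\delta^{-1}\,\E\|WYb-x(b)\|_2^2+\sum_jg(\sigma_j(W))
\]
over $W$ and all coding maps with $\E\|x(b)\|_0\le s\delta N$. The infimum divided by $N$ converges to $V$.
\end{cor}

\subsection{Global Optimality of the Algorithm}

\begin{thm}\label{alg}
Assume the hypotheses of Theorem \ref{value} for (P0). Let $x^0:\Z^2\to\R^d$ be any fixed, nonzero, finitely supported array. Run the algorithm of Section \ref{algo} from $X^0=\Circ(x^0)$. For every $\epsilon>0$, there is a $k$, independent of $q$, such that for all sufficiently large $q$,
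\[
J(W^k,X^k)\le\inf_{W,X}J(W,X)+\epsilon N .
\]
The infimum is over all sparse codes and all transforms, including overcomplete ones.
\end{thm}

The proof shows that, in the limit, the iterates keep the Fourier phase of $x^0$ while their Fourier magnitude converges to the optimal one. Thus different initializations can give different transforms with the same objective, as was observed in \cite{rb15}.

\subsection{The Condition Number Threshold}

For unfiltered images, $\kappa^*$ separates two different rates of approximation.

\begin{thm}\label{rate}
Let $Y$ be the unfiltered data, and fix $\kappa\ge1$.
\begin{itemize}
\item[(i)] If $\kappa<\kappa^*$, there is a $c_0>0$ with the following property. For all $q$ and $1\le s\le c_0q^{1/2}$, every $W$ with singular values in $[1,\kappa]$ and every $X$ with at most $sN$ nonzeros satisfy
\[
N^{-1}\|WY-X\|_F^2\ge c_0s^{-2}.
\]
\item[(ii)] If $\kappa>\kappa^*$ and the curvature of $\Gamma$ never vanishes, then for each $q$ there is a square $W$ with singular values in $[1,\kappa]$ such that
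\[
\max_i\|WY_i-H_s(WY_i)\|_2^2\le C_k\,s^{-k}\qquad\text{for all }s,k\ge1 .
\]
\end{itemize}
\end{thm}

Below the threshold, neither knowledge of the image nor redundancy improves on the curvelet exponent. When $1<\kappa^*<\infty$ in part (ii), a well-conditioned square transform outperforms all orthonormal transforms and tight frames by more than any power of $s$, throughout the range of part (i).

\section{Examples}\label{ex}

\subsection{Orthonormal Transforms}

Let $\mathcal{E}=\int_Q\E a_\eta^2\,d\eta$ be the limiting energy of $y$. For $\kappa=1$, \eqref{V} becomes $V_1=\int_Q\mathrm{Var}(a_\eta)\,d\eta$. Sawa's inequality \cite{sawa} states that $\E|\sum_kA_k\zeta_k|\ge\frac{\sqrt\pi}{2}(\sum_k|A_k|^2)^{1/2}$ for scalars $A_k$ and independent uniform phases. Hence every gray-scale image in our model has
\[
V_1/\mathcal{E}\le1-\pi/4\approx0.215 .
\]

\subsection{A Gray-Scale Disc}

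For a disc of constant contrast, $a_\eta$ is a multiple of $|\cos\varphi|$ with $\varphi$ uniform. Whatever the radius and the filter,
\[
\frac{V_\kappa}{\mathcal{E}}=2\min_r\Big\{\E(|\cos\varphi|-r)_+^2+\E(r-\kappa|\cos\varphi|)_+^2\Big\}.
\]
This equals $1-8/\pi^2\approx0.189$ at $\kappa=1$, and is asymptotic to $4/(3\pi\kappa)$ as $\kappa\to\infty$. Here $\kappa^*=\infty$.

\subsection{A Color Object}

For one positively curved convex object, $K=2$ and \eqref{kstar} reads
\[
\kappa^*=\sup_\theta\ \max\left\{\frac{\|A_1+A_2\|}{\|A_1-A_2\|},\ \frac{\|A_1-A_2\|}{\|A_1+A_2\|}\right\}.
\]
In gray scale this is always infinite, because $|A_1|-|A_2|$ changes sign when $\theta$ is reversed. In color it is finite unless $A_1=\pm A_2$ somewhere. For instance, take a disc with a luminance step and a linear color gradient, so that the contrast at boundary angle $\varphi$ is $(1,t\cos\varphi,t\sin\varphi)$ with $0<t\le1$. Then $\kappa^*=1/t$. At $t=0.8$, condition number $1.2$ is subject to the $s^{-2}$ bound, whereas $1.3$ permits superpolynomial decay.

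\section{Conclusions}\label{conc}

We determined the limiting optimum of transform learning on the shifts of a piecewise smooth image, and showed that alternating closed-form updates reach it. In this model, redundancy brings no gain, while conditioning brings an exactly computable gain up to a sharp threshold. We have not proved global optimality from non-convolutional initializations. The exact value for small patches, or for sparsity proportional to $n$, and the rate at $\kappa=\kappa^*$ also remain open.

\appendices

\section{The Spectrum of the Image}\label{appA}

A \emph{cell} is a closed square in $\R^2\setminus\{0\}$ all of whose points have regular directions. On the cone generated by a cell, the $x_k$ can be labeled smoothly. Put $\theta=\xi/|\xi|$ and $\phi_k(\xi)=\xi\cdot x_k(\theta)$. Differentiating the relation $\xi\cdot\gamma'=0$ gives
\begin{equation}\label{hess}
\nabla\phi_k=x_k,\qquad\nabla^2\phi_k=\rho_k|\xi|^{-1}\theta^\perp(\theta^\perp)^T .
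\end{equation}

\begin{lem}\label{sp}
Uniformly on the cone generated by a cell,
\begin{equation}\label{asym}
\hat f(\xi)=|\xi|^{-3/2}\sum_k\varepsilon_kA_k(\theta)e^{-2\pi i\phi_k(\xi)}+O(|\xi|^{-2}),
\end{equation}
with constants $|\varepsilon_k|=1$. For high-pass data, the functions $a(\xi)^2$ are uniformly integrable for the uniform probability on $\Lambda$ as $q$ varies. In particular, $\|Y\|_F^2=O(N)$. They are uniformly bounded if the curvature never vanishes.
\end{lem}

\begin{IEEEproof}
The distributional derivative of $f$ is the measure $\mu=c\,\nu^Td\ell$ on $\Gamma$ plus a piecewise smooth function. The latter has bounded variation, so its Fourier coefficients are $O(|\xi|^{-1})$. Thus
\[
2\pi i|\xi|\hat f(\xi)=\hat\mu(\xi)\theta+O(|\xi|^{-1}).
\]
One-dimensional stationary phase \cite[Ch.~VIII]{stein} gives \eqref{asym}.

Since $|h(\eta)|\le C|\eta|^2$, we also get $a(\xi)\le C|\xi|^{1/2}\|\hat\mu(\xi)\|+C$. By E1, a smooth cutoff splits $\mu=\mu_1+\mu_2$, where $\mu_1$ is supported where the curvature is nonzero and $\mu_2$ is supported on length at most $\epsilon$. Van der Corput's lemma gives $\|\hat\mu_1(\xi)\|\le C_\epsilon|\xi|^{-1/2}$. Majorizing the indicator of $\Lambda$ by a dilated smooth bump gives
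\[
\sum_{\xi\in\Lambda}\|\hat\mu_2(\xi)\|^2\le C\iint\frac{q^2\,d|\mu_2|(x)\,d|\mu_2|(x')}{(1+q\,\mathrm{dist}(x,x'))^3}\le Cq\epsilon .
\]
So $a$ is at most a constant $C_\epsilon$ plus a function of mean square $O(\epsilon)$. This proves uniform integrability. If the curvature never vanishes, take $\mu_2=0$.
\end{IEEEproof}

On a cell $S$, define $\zeta_k(\xi)=(\varepsilon_k/\varepsilon_1)e^{-2\pi i(\phi_k-\phi_1)(\xi)}$. With $R=q$, high-pass data satisfy
\begin{equation}\label{local}
a(\xi)=\alpha(\xi/R,\zeta(\xi))+o(1)\quad\text{uniformly for }\xi\in RS .
\end{equation}
We keep the scale $R$ separate from $q$ for use in Appendix \ref{appD}, always with $RS\subset qQ$.

For a nonzero integer vector $\ell=(\ell_2,\dots,\ell_K)$, let $Z_\ell\subset S$ be the set where $\sum_k\ell_k(\rho_k-\rho_1)=0$. It is closed, and it has measure zero by E2. A \emph{chirp} is a function $\omega(\xi)=\beta(\xi/R)\prod_k\zeta_k(\xi)^{\ell_k}$, where $\beta$ is a fixed smooth function supported in the interior of $S\setminus Z_\ell$.

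\begin{lem}\label{chirp}
Every chirp satisfies
\begin{equation}\label{disp}
\sup_{x\in\R^2}\Big|\sum_\xi\omega(\xi)e^{2\pi i\xi\cdot x}\Big|\le CR^{3/2}.
\end{equation}
If each row of $X$ has at most $p$ nonzeros, then
\begin{equation}\label{flat}
\Big|\sum_\xi\omega(\xi)\|Xv_\xi\|^2\Big|\le CR^{3/2}\,\frac pN\,\|X\|_F^2 .
\end{equation}
\end{lem}

\begin{IEEEproof}
Let $\psi=-\sum_k\ell_k(\phi_k-\phi_1)$, which is homogeneous of degree one. We may take $x\in[0,1]^2$. By Poisson summation, the sum in \eqref{disp} is a unimodular constant times
\[
R^2\sum_{z\in\Z^2}\int\beta(\eta)e^{2\pi iR(\psi(\eta)+\eta\cdot(x+z))}\,d\eta .
\]
By \eqref{hess}, $\nabla^2\psi\ne0$ on the support of $\beta$. After a partition of unity, some fixed directional second derivative is bounded away from zero on each piece. Van der Corput's lemma then bounds each integral by $CR^{-1/2}$. For $|z|$ larger than a constant, integration by parts gives the bound $C(R|z|)^{-3}$. This proves \eqref{disp}.

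A row $(x_t)$ of $X$ contributes $N^{-1}\sum_{t,t'}x_tx_{t'}\sum_\xi\omega(\xi)e^{2\pi i\xi\cdot(t-t')/q}$ to the sum in \eqref{flat}. Apply \eqref{disp} and $\|x\|_1^2\le p\|x\|_2^2$, and sum over the rows.
\end{IEEEproof}

\begin{lem}\label{law}
Consider high-pass data and $R=q$. Let $\Psi(\eta,a)$ be bounded, possibly vector valued, and continuous on $U\times[0,\infty)$, where $U\subset Q$ is open and has full measure. For every $\epsilon>0$ and all large $q$, the function $\Psi(\xi/q,a(\xi))$ is within $\epsilon$ in root mean square of $\beta_0(\xi/q)$ plus a fixed finite sum of chirps. Here $\beta_0$ is smooth and within $\epsilon$ of $\E\Psi(\eta,a_\eta)$ in $L^2(Q)$. Consequently,
\begin{equation}\label{mean}
\frac1N\sum_\xi\Psi(\xi/q,a(\xi))\to\int_Q\E\Psi(\eta,a_\eta)\,d\eta .
\end{equation}
The limit \eqref{mean} also holds if boundedness is replaced by $|\Psi|\le C(1+a^2)$.
\end{lem}

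\begin{IEEEproof}
Cover all but a small part of $U$ by finitely many disjoint cells. On each, approximate $\Psi(\eta,\alpha(\eta,\zeta))$ uniformly by a trigonometric polynomial in $\zeta$ with coefficients smooth in $\eta$. Multiply by a smooth cutoff that vanishes near the boundary of the cell and near the finitely many relevant $Z_\ell$, and equals one outside a set of small measure. The constant terms form $\beta_0$, and the other terms are chirps. The approximation follows from \eqref{local} and the boundedness of $\Psi$. Riemann sums and \eqref{disp} at $x=0$ give \eqref{mean}. The last assertion follows by truncation and the uniform integrability in Lemma \ref{sp}.
\end{IEEEproof}

\section{Lower Bound in Theorem \ref{value}}\label{appB}

Let $V(S)$ denote the integral \eqref{V} over a cell $S$. In the next two lemmas, the function $h$ in \eqref{aeta} may be any continuous function on $S$.

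\begin{lem}\label{jensen}
Let $R\to\infty$ and assume \eqref{local}. Let $r(\xi)\ge0$ satisfy $\sum_{\xi\in RS}r(\xi)^2=O(R^2)$, and $\sum_\xi\omega(\xi)r(\xi)^2=o(R^2)$ for every chirp $\omega$ on $S$. Then
\[
\liminf R^{-2}\sum_{\xi\in RS}\Phi(a(\xi),r(\xi))\ge V(S).
\]
\end{lem}

\begin{IEEEproof}
Fix $\epsilon>0$. For an integer $M$, the functions
\[
u\mapsto\frac{\sin^2(\pi M(u-l/M))}{M^2\sin^2(\pi(u-l/M))},\qquad0\le l<M,
\]
are normalized translates of the Fej\'er kernel. Their tensor products are nonnegative trigonometric polynomials $P_l(\zeta)$, centered at grid points $\zeta^l$. They sum to one and have the common mean $\bar P=M^{1-K}$. Also, $\sum_lP_l(\zeta)|\zeta-\zeta^l|=O(M^{-1}\log M)$ uniformly.

Take $M$ large. Then choose finitely many nonzero smooth $\beta_j\ge0$, with small supports in the interior of $S$ that avoid all $Z_\ell$ occurring in the $P_l$. We can arrange that $\sum_j\beta_j\le1$ and $\int_S(1-\sum_j\beta_j)\le\epsilon$. Pick $\eta_j\in\operatorname{supp}\beta_j$ and put $a_{jl}=\alpha(\eta_j,\zeta^l)$. For large enough $M$ and small enough supports,
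\begin{equation}\label{close}
\sum_lP_l(\zeta)\,|\alpha(\eta,\zeta)-a_{jl}|\le\epsilon\quad\text{for all }\zeta\text{ and all }\eta\in\operatorname{supp}\beta_j .
\end{equation}

Let $B_j=\sum_\xi\beta_j(\xi/R)$ and $t_j=B_j^{-1}\sum_\xi\beta_j(\xi/R)r(\xi)^2$. Each $t_j$ is bounded, and $\sum_jB_j(1+t_j)\le CR^2$ with $C$ independent of $\epsilon$. The weight $\beta_j(\xi/R)P_l(\zeta(\xi))$ is $\bar P\beta_j(\xi/R)$ plus chirps. By \eqref{disp}, its total mass is $\bar PB_j+o(R^2)$. By hypothesis, the mean of $r^2$ under this weight is $t_j+o(1)$, \emph{for every} $l$.

We insert these weights, replace $a(\xi)$ by $a_{jl}$ using \eqref{lip}, \eqref{local} and \eqref{close}, and apply Jensen's inequality to the convex function $t\mapsto\Phi(a_{jl},\sqrt t)$. This gives
\[
\sum_{\xi\in RS}\Phi(a(\xi),r(\xi))\ge\sum_jB_j\sum_l\bar P\,\Phi(a_{jl},\sqrt{t_j})-C\epsilon R^2-o(R^2).
\]
By \eqref{lip} and the average of \eqref{close} over $\zeta$, the inner sum is at least $\E\Phi(a_\eta,\sqrt{t_j})-C\epsilon(1+t_j)$ for every $\eta\in\operatorname{supp}\beta_j$. Finally, $B_j/R^2\to\int\beta_j$, and the integrand of $V(S)$ is bounded. The lower limit is therefore at least $V(S)-C\epsilon$.
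\end{IEEEproof}

\begin{lem}\label{lowk}
Let $R\to\infty$, and let $Y=\Circ(y)$ satisfy \eqref{local} and $\|Y\|_F^2=O(R^2)$. Suppose that $W$ has singular values in $[1,\kappa]$, that $\|WY-X\|_F^2=O(R^2)$, and that all but $o(R^2)$ rows of $X$ have at most $p=o(NR^{-3/2})$ nonzeros. Then, with $\Phi$ that of (P$\kappa$),
\[
\liminf R^{-2}\sum_{\xi\in RS}\|(WY-X)v_\xi\|^2\ge V(S).
\]
\end{lem}

\begin{IEEEproof}
We have $\|X\|_F^2=O(R^2)$. Set the exceptional rows of $X$ to zero. Since $a$ is bounded on $RS$ and each row of $W$ has norm at most $\kappa$, the displayed sum increases by at most $o(R^2)$. By \eqref{flat}, $r(\xi)=\|Xv_\xi\|$ now satisfies the hypotheses of Lemma \ref{jensen}. Conclude with \eqref{one}.
\end{IEEEproof}

\begin{lem}\label{low0}
Consider (P0) for high-pass data. Suppose that all but $o(N)$ rows of $X$ have at most $p\ge1$ nonzeros, where $p=o(q^{1/4})$, or $p=o(q^{1/2})$ if the curvature never vanishes. Then $\liminf J(W,X)/N\ge V$.
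\end{lem}

\begin{IEEEproof}
We may assume $J=O(N)$. Since $g(w)\ge\lambda(w^2/4-1)$, this gives $\|W\|_F^2=O(N)$.

Let $W_1,X_1$ consist of the nonexceptional rows, and let $1\le k=o(N)$ bound the number of the others. For fixed $\epsilon>0$, the arithmetic-geometric mean inequality gives
\[
\log\det(W^TW)\le\log\det(W_1^TW_1+\epsilon I)+k\log\Big(1+\frac{\|W\|_F^2}{k\epsilon}\Big),
\]
and the last term is $o(N)$. Replace $W$ by $W_1$ stacked on $\sqrt\epsilon I$, and $X$ by $X_1$ stacked on a zero matrix. The objective increases by at most $C\epsilon N+o(N)$. It therefore suffices to treat the case in which every row of $X$ has at most $p$ nonzeros.

Put $r(\xi)=\|Xv_\xi\|$. For any $L\ge1$, \eqref{one} gives
\begin{equation}\label{energy}
\sum_{a(\xi)^2\le L}r(\xi)^2\le2L\|W\|_F^2+2\|WY-X\|_F^2=O(LN).
\end{equation}
In particular, $\sum_{qS}r^2=O(N)$ for every cell $S\subset Q$. If the curvature never vanishes, then $a$ is bounded and $\|X\|_F^2=O(N)$. In general, at most $N/(2p)$ frequencies have $a^2>Cp$, because $\|Y\|_F^2=O(N)$. Row sparsity gives $r(\xi)^2\le p\|X\|_F^2/N$, so these frequencies carry at most half of $\|X\|_F^2$. Hence \eqref{energy} yields $\|X\|_F^2=O(pN)$.

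In both cases, the right side of \eqref{flat} is $o(N)$. Apply \eqref{red} and Lemma \ref{jensen} on finitely many disjoint cells, and discard the remaining nonnegative terms. Letting the cells exhaust $Q$ up to a null set proves the claim.
\end{IEEEproof}

Now let $X$ have at most $sN$ nonzeros. Choose $p$ in the permitted range with $p/s\to\infty$. At most $sN/p=o(N)$ rows have more than $p$ nonzeros. Lemma \ref{low0} gives the lower bound of Theorem \ref{value} for (P0). For (P$\kappa$), we may again assume $J=O(N)$, and we apply Lemma \ref{lowk} with $R=q$ on disjoint cells.

\section{Upper Bound in Theorem \ref{value} and Proof of Theorem \ref{alg}}\label{appC}

\subsection{Problem (P$\kappa$)}

The law of $a_\eta$ is even in $\eta$ and continuous on cells, and $\E\Phi(a_\eta,0)=\E a_\eta^2$ is integrable by Lemma \ref{law}. Thus there is an even step function $r\ge0$, vanishing outside finitely many cells, with $\int\E\Phi(a_\eta,r(\eta))\,d\eta\le V+\epsilon$. Approximate $r$ in $L^2(Q)$ by a real even trigonometric polynomial $P$. Since $\sqrt\Phi$ is $1$-Lipschitz in $r$, we can ensure that $\int\E\Phi(a_\eta,|P(\eta)|)\,d\eta\le V+2\epsilon$.

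Let $x$ carry the finitely many coefficients of $P$ in its first channel. Then $X=\Circ(x)$ is feasible for large $q$. Proposition \ref{scalar} and \eqref{mean} give a convolution with $J/N\le V+2\epsilon+o(1)$.

\subsection{Problem (P0)}

We analyze the algorithm in three steps. This also proves the upper bound of Theorem \ref{value}.

\emph{1) A scalar recursion.} Write the Fourier series of $x^0$ as $r_0(\eta)e(\eta)$ with $\|e\|=1$. Let $U\subset Q$ be the open set where $r_0>0$ and the direction of $\eta$ is regular. It has full measure. On $U$, define
\[
r_{k+1}(\eta)=T_\eta(r_k(\eta)),\qquad T_\eta(r)=\E\,[a_\eta w(a_\eta,r)],
\]
and set $r_{k+1}=0$ elsewhere. By \eqref{wb}, each $r_k$ is bounded, and it is continuous on $U$.

Fix $\eta\in U$ and let $G(r)=\E\Phi(a_\eta,r)$, so that $G'(r)=2(r-T_\eta(r))$. If $h(\eta)=0$, then $r_1=0$ minimizes $G$. Otherwise, $T_\eta$ is positive and increasing, so the sequence $r_k$ is monotone. Since $a_\eta$ is bounded, \eqref{wb} gives $T_\eta(r)\le\vartheta r+\sqrt{\lambda/2}$ for some $\vartheta<1$. Hence $r_k$ converges to a positive fixed point. Its square is a stationary point of the convex function $G(\sqrt t)$, so it is a global minimizer.

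The recursion is alternating minimization over $w$ and $r$, so $G(r_k)$ is nonincreasing. Also, $G(r_0)\le\E(a_\eta-r_0)^2$ is integrable in $\eta$. Dominated convergence gives
\begin{equation}\label{sc}
\int_Q\E\Phi(a_\eta,r_k(\eta))\,d\eta\to V\qquad(k\to\infty).
\end{equation}

\emph{2) The algorithm follows the recursion.} We claim that for each fixed $k$,
\begin{equation}\label{track}
\frac1N\sum_\xi\big\|\hat x^k(\xi)-(r_ke)(\xi/q)\big\|^2\to0\qquad(q\to\infty).
\end{equation}
This holds for $k=0$. Assume it for $k$, and put $u=W^{k+1}y$. By Proposition \ref{scalar}, $\hat u(\xi)=D(a(\xi),\hat x^k(\xi))$, where $D(a,b)=a\,w(a,\|b\|)\,b/\|b\|$ and the direction is arbitrary at $b=0$.

We have $\|D(a,b)\|\le\|b\|+\sqrt{\lambda/2}$, and $D$ is continuous wherever $b\ne0$ or $a=0$. For each $\eta\in U$, either $r_k(\eta)>0$ or $a_\eta\equiv0$. So \eqref{local} and \eqref{track} show that $\hat u(\xi)-D(a(\xi),(r_ke)(\xi/q))$ tends to zero in measure on each cell in $U$. The bound on $D$ and \eqref{track} upgrade this to convergence in mean square on $\Lambda$.

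Apply Lemma \ref{law} to $\Psi(\eta,a)=a\,w(a,r_k(\eta))e(\eta)$, whose expectation is $r_{k+1}e$, and approximate $\beta_0$ by a trigonometric polynomial. Inverting the Fourier transform and using \eqref{disp}, we obtain
\[
u=\bar x+z+z',\qquad\|z\|_\infty=O(q^{-1/2}),\qquad\|z'\|_2\le\epsilon .
\]
Here $\bar x$ is a fixed finitely supported array whose Fourier series is within $\epsilon$ of $r_{k+1}e$ in $L^2(Q)$.

Let $I$ be the set of $s$ entries retained by $H_s$. The norm of $z$ on $I$ is $O(\sqrt{s/q})=o(1)$. Entries of $u$ outside $I$ are at most $\|u\|_2/\sqrt s=o(1)$ in magnitude. Since $\bar x$ has fixed finite support, its norm outside $I$ is thus at most $\epsilon+o(1)$. Therefore $\|H_s(u)-\bar x\|_2\le2\epsilon+o(1)$. As $\epsilon$ is arbitrary, \eqref{track} holds for $k+1$.

\emph{3) The objective.} By Proposition \ref{scalar},
\[
J(W^{k+1},X^{k+1})\le J(W^{k+1},X^k)=\sum_\xi\Phi\big(a(\xi),\|\hat x^k(\xi)\|\big).
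\]
We have $|\partial_r\Phi|\le2r+\sqrt{2\lambda}$. Hence \eqref{track} and \eqref{mean} show that the right side, divided by $N$, converges to the integral in \eqref{sc}. Choosing $k$ large and using Appendix \ref{appB} completes the proofs of Theorems \ref{value} and \ref{alg}. \hfill$\blacksquare$

\section{Proof of Theorem \ref{rate}}\label{appD}

\subsection{Below the Threshold}

Suppose that (i) fails. For each $j$, there are then $q$, $s\le q^{1/2}/j^2$, and an admissible pair with $N^{-1}\|WY-X\|_F^2<(js)^{-2}$. Choose a power of two $R\in[js^2,2js^2)$. As $j\to\infty$, we have $R\to\infty$, $R/q\to0$ and $s=o(\sqrt R)$.

We remove the low frequencies by a finite difference, which at most doubles the number of nonzeros. Let $\Pi$ be the cyclic shift of column indices by $(q/(2R),0)$, and set
\[
Y'=q^{-1}R^{3/2}\,Y(I-\Pi),\qquad X'=q^{-1}R^{3/2}\,X(I-\Pi).
\]
Then $X'$ has at most $2sN$ nonzeros, and
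\begin{equation}\label{small}
\|WY'-X'\|_F^2\le4R^3(js)^{-2}=o(R^2).
\end{equation}
A translation by $1/(2R)$ changes $f$ by $O(1/R)$ in squared $L^2$ norm, so $\|Y'\|_F^2=O(R^2)$. The matrix $Y'$ is again a matrix of shifts. By \eqref{asym}, it satisfies \eqref{local} on every fixed cell, with $h(\eta)=2\sin(\pi\eta_1/2)$.

The ratio in \eqref{kstar} exceeds $\kappa$ on a nonempty open set of directions. Choose a cell $S$ with directions in this set, on which $h\ne0$. Then $V(S)>0$. Let $p=(s\sqrt R)^{1/2}N/R^2$. We have $p=o(NR^{-3/2})$, and at most $2sN/p=o(R^2)$ rows of $X'$ have more than $p$ nonzeros. Lemma \ref{lowk} now contradicts \eqref{small}.

\subsection{Above the Threshold}

All directions are now regular. The maximum and minimum in \eqref{kstar} are continuous, even and positive functions of $\theta$. Since $\kappa>\kappa^*$, there is a smooth even function $b$ with
\[
\max_\zeta\|F_\theta(\zeta)\|<b(\theta)<\kappa\min_\zeta\|F_\theta(\zeta)\| .
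\]
By \eqref{asym} and compactness, $w(\xi)=b(\theta)|\xi|^{-3/2}/\|\hat f(\xi)\|$ lies in $[1,\kappa]$ whenever $|\xi|$ exceeds a constant.

At these frequencies within $[-q/3,q/3]^2$, use the frequency response from Proposition \ref{scalar} with gain $w(\xi)$ and $e=(1,0,\dots,0)^T$. Use the identity at all other frequencies. This defines a real convolution $W_0$ with singular values in $[1,\kappa]$. The spectrum of $W_0y$ is $q\chi(\xi/q)\sigma(\xi)$, where $\sigma(\xi)=b(\theta)|\xi|^{-3/2}e$ outside a fixed finite set. Thus $\sigma$ extends smoothly to $\R^2$, and the derivatives of order $l$ of $\chi(\xi/q)\sigma(\xi)$ are $O((1+|\xi|)^{-3/2-l})$, uniformly in $q$.

We follow $W_0$ by the periodized Meyer wavelet transform in each channel \cite{meyer}. Its approximation space of dimension $q^2$ contains every trigonometric polynomial $G$ with frequencies in $[-q/3,q/3]^2$, and the scaling coefficients of $G$ are $G(t/q)/q$. The change from scaling coefficients to wavelet coefficients is an orthogonal matrix $\Omega$. Put $W=\Omega W_0$.

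The Fourier transforms $\hat\psi$ of the wavelets are smooth and supported in an annulus. For the shift $t$, the coefficient at scale $2^j$ and position $k$ is
\[
2^{-j}\sum_\xi\chi(\xi/q)\sigma(\xi)\overline{\hat\psi(2^{-j}\xi)}\,e^{2\pi i\xi\cdot(2^{-j}k-t/q)} .
\]
Poisson summation and the derivative bounds show that, for every $M$, its norm is at most
\[
C_M2^{-j/2}\sum_{z\in\Z^2}\big(1+|k-2^j(t/q+z)|\big)^{-M}.
\]
Hence, for every $0<\tau\le1$, the entries of $WY_i$ have a sum of $\tau$th absolute powers at most $C_\tau$, uniformly in $i$ and $q$. The $l$th largest entry is then $O(l^{-1/\tau})$, and the squared error of $H_s$ is $O(s^{1-2/\tau})$. Taking $\tau$ small proves (ii). \hfill$\blacksquare$

\section{Proof of Corollary \ref{scenes}}\label{appE}

The code $x(b)=Xb$ is admissible for any feasible $X$, and its objective equals $J(W,X)$. This gives the upper bound.

For the lower bound, we may assume that the objective is $O(N)$. Then $\|WY\|_F^2=O(N)$, by the constraint in (P$\kappa$), or by the boundedness of $a$ and $\|W\|_F^2=O(N)$ in (P0). Fix $L\ge1$. For a row $u$ of $WY$, let $P$ be the probability that the corresponding entry of $x(b)$ is nonzero. These probabilities sum to at most $s\delta N$. So only $o(N)$ rows have $P>L^{-2}$, and on these we let $X$ agree with $WY$.

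In each other row, let $X$ keep the $k=\lfloor LP/\delta\rfloor$ largest entries of $u$ (all entries if $k\ge N$), and let $u'$ be the remainder. These rows contain at most $LsN$ nonzeros in total. Since $\|u'\|_\infty^2\le\|u\|_2^2/(k+1)$, the variable $Z=u'b$ satisfies $\E Z^2=\delta\|u'\|_2^2$ and
\[
P\,\E Z^4\le P\big(3\delta^2\|u\|_2^4+\delta\|u'\|_\infty^2\|u\|_2^2\big)\le4\delta^2\|u\|_2^4/L .
\]
The vector $b$ vanishes at all kept positions with probability at least $1-1/L$, independently of $Z$. If this happens and the code entry is zero, the squared error in the row is $Z^2$. By the Cauchy--Schwarz inequality, the expected squared error is therefore at least
\[
(1-1/L)\,\delta\|u'\|_2^2-(P\,\E Z^4)^{1/2}\ge\delta\big(\|u'\|_2^2-3\|u\|_2^2/\sqrt L\big).
\]
Summing over rows, the objective is at least $J(W,X)-O(N/\sqrt L)$. Choose $p=o(q^{1/2})$ with $p/s\to\infty$. All but $o(N)$ rows of $X$ have at most $p$ nonzeros, so Lemmas \ref{lowk} and \ref{low0} give $\liminf J/N\ge V$. Letting $L\to\infty$ completes the proof. \hfill$\blacksquare$

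\begin{thebibliography}{18}
\bibitem{rb13} S. Ravishankar and Y. Bresler, ``Learning sparsifying transforms,'' \emph{IEEE Trans. Signal Process.}, vol. 61, no. 5, 2013.
\bibitem{rb15} S. Ravishankar and Y. Bresler, ``$\ell_0$ sparsifying transform learning with efficient optimal updates and convergence guarantees,'' \emph{IEEE Trans. Signal Process.}, vol. 63, no. 9, 2015, arXiv:1501.02859.
\bibitem{rmn} S. Ravishankar, A. Ma, and D. Needell, ``Analysis of fast structured dictionary learning,'' arXiv:1805.12529.
\bibitem{liang} G. Liang, G. Zhang, S. Fattahi, and R. Y. Zhang, ``Simple alternating minimization provably solves complete dictionary learning,'' arXiv:2210.12816.
\bibitem{sqw} J. Sun, Q. Qu, and J. Wright, ``Complete dictionary recovery over the sphere,'' arXiv:1504.06785.
\bibitem{pri} A. P\u{a}tra\c{s}cu, C. Rusu, and P. Irofti, ``Learning explicitly conditioned sparsifying transforms,'' preprint, 2024.
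\bibitem{pistol} T. Pistol, ``Learning doubly sparse explicitly conditioned transforms,'' arXiv:2606.10975.
\bibitem{pb} L. Pfister and Y. Bresler, ``Learning filter bank sparsifying transforms,'' arXiv:1803.01980.
\bibitem{cd} E. J. Cand\`es and D. L. Donoho, ``New tight frames of curvelets and optimal representations of objects with piecewise $C^2$ singularities,'' \emph{Comm. Pure Appl. Math.}, vol. 57, 2004.
\bibitem{donoho} D. L. Donoho, ``Sparse components of images and optimal atomic decompositions,'' \emph{Constr. Approx.}, vol. 17, 2001.
\bibitem{schaefer} M. Sch\"afer, ``The role of $\alpha$-scaling for cartoon approximation,'' arXiv:1612.01036.
\bibitem{herz} C. S. Herz, ``Fourier transforms related to convex sets,'' \emph{Ann. of Math.}, vol. 75, 1962.
\bibitem{stein} E. M. Stein, \emph{Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals}. Princeton Univ. Press, 1993.
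\bibitem{ds} D. L. Donoho and P. B. Stark, ``Uncertainty principles and signal recovery,'' \emph{SIAM J. Appl. Math.}, vol. 49, 1989.
\bibitem{eb} M. Elad and A. M. Bruckstein, ``A generalized uncertainty principle and sparse representation in pairs of bases,'' \emph{IEEE Trans. Inf. Theory}, vol. 48, 2002.
\bibitem{hg} J. L. Horner and P. D. Gianino, ``Phase-only matched filtering,'' \emph{Appl. Opt.}, vol. 23, 1984.
\bibitem{sawa} J. Sawa, ``The best constant in the Khintchine inequality for complex Steinhaus variables, the case $p=1$,'' \emph{Studia Math.}, vol. 81, 1985.
\bibitem{meyer} Y. Meyer, \emph{Wavelets and Operators}. Cambridge Univ. Press, 1992.
\end{thebibliography}

\end{document}
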